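# The Price of Avoiding Abstraction Pathologies in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Refining a bounded-parameter abstraction of a Markov decision process can worsen its value bounds. We prove that no compact local method avoids this and stays accurate. A method is *local* if it describes each block from the rewards and block-transition probabilities of that block's states alone. Consider any sound local method that uses polynomially many bits per block, on abstractions with at most $k$ blocks of MDPs with up to $2^k$ states. If refinement never increases its error, then on some abstraction its error is $2^{\Omega(k/\log k)}$ times the spread of the true values within blocks. Without monotonicity, a factor $O(\sqrt k)$ is achievable for any fixed discount. We also determine the trade-off with the number $n$ of states. For $k^\tau$ bits per block, $\tau\ge5$ and $k^{\tau+2}\le n\le 2^{\sqrt k}$, the best factor for a monotone local method is $n^{\Theta(1/\tau)}$. It is attained by an abstraction that stores moments of the transition probabilities. Whenever its bounds are not exact, a single split improves them at some state and worsens them nowhere.

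**Keywords:** Abstractions, Markov Decision Processes, Refinement, Lower Bounds.

## 1 Introduction

The quotient systems of classical planning have three useful properties (Helmert *et al.*, 2007). A block is described by its cost and a list of successor blocks, however many states it contains. This description loses nothing about which blocks can follow which. And splitting a block never weakens the resulting bound.

For Markov decision processes (MDPs), the usual counterpart is the bounded-parameter MDP (BMDP) of Givan *et al.* (2000), which keeps an interval for each reward and each transition probability. Tagorti *et al.* (2013) discovered that it lacks the third property: there is an abstraction for which every split makes the bounds worse. They noted that the game-based abstraction of Kattenbelt *et al.* (2010) has no such pathology. They asked whether some non-trivial method always has a refinement step that reduces the error, and whether such a method can be practical.

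Game-based abstraction lists the distinct behaviors of the states in a block, so its description of one block can be as long as the list of those states. One would like a method as compact as intervals and as well behaved as games. Perhaps intervals are simply the wrong summary, and ellipsoids, intervals on unions of blocks, or some other encoding would do.

We show that no encoding does. We allow any method that summarizes each block from that block's own rewards and block-transition probabilities, and that computes sound bounds from the summaries in any way. We call it *monotone* if splitting never increases its error. Its *distortion* is the worst-case ratio between its error and the spread of the true values within blocks, up to the usual factor $1/(1-\gamma)$. Suppose the method handles up to $k$ blocks, with polynomially many bits per block, on MDPs with up to $2^k$ states. Then:

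- If it is monotone, its distortion is $2^{\Omega(k/\log k)}$. This is tight up to logarithmic factors in the exponent. Without monotonicity, distortion $O(\sqrt k)$ is achievable.
- If it is monotone, there is an abstraction with just three blocks on which its error is $2^{\Omega(\sqrt k/\log k)}$ times that of the BMDP.
- If its distortion is polynomial, some single split multiplies its error by $\Omega(\sqrt k/\log k)$. For a fixed discount this is tight up to the logarithm.

These lower bounds hold already for MDPs with one action.

We also give a compact monotone method. The *moment MDP* of even degree $q$ stores about $k^q$ numbers per block and action, and has distortion at most $4n^{1/q}$ on MDPs with $n$ states. Unless it is already exact, some single split strictly improves it, which answers the existence question of Tagorti *et al.* with a model of polynomial size. In the parameter range given in the abstract, no monotone local method of comparable size does better, up to a constant factor in the exponent.

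After the definitions, we present the constructions, then the lower bound and its consequences.

## 2 Markov Decision Processes and Abstraction Methods

An MDP $M$ has a finite state set $S$, a finite action set $A$, rewards $R(s,a)$ and transition probabilities $p(s,a,s')$. The discount $\gamma\in(0,1)$ is arbitrary. We write $T$ for the Bellman optimality operator, $V^*$ for its fixed point, and
$$Q^*(s,a)=R(s,a)+\gamma\sum_{s'}p(s,a,s')V^*(s').$$
The MDP has *precision* $b$ if its rewards and probabilities lie in $[0,1]$ and have a common denominator at most $2^b$.

An *abstraction* with $j$ blocks is a surjection $\alpha:S\to\{1,\dots,j\}$, with blocks $B_i=\alpha^{-1}(i)$. An abstraction $\alpha'$ *refines* $\alpha$ if $\alpha=\pi\circ\alpha'$ for some map $\pi$. The refinement is *direct* if $\alpha'$ has $j+1$ blocks. The *row* of a state and an action is
$$z_\alpha(s,a)=\big(R(s,a),\,p(s,a,B_1),\dots,p(s,a,B_j)\big)\in\mathbb R\times\Delta_j ,$$
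where $\Delta_j$ is the probability simplex.

### 2.1 Local Methods

**Definition 1.** *A* local method of size $m$ *consists of an encoder and a solver. The encoder receives $j$, an index $i$, and the multiset of tuples $(z_\alpha(s,a))_{a\in A}$ for $s\in B_i$. It returns a code of $m$ bits. The solver receives the $j$ codes and returns numbers $V^-_\alpha(i)\le V^+_\alpha(i)$ for each $i$.*

*A method is* for $(n,k)$ *if it handles all one-action MDPs with at most $n$ states and precision $k^2$, and all their abstractions with at most $k$ blocks.*

The encoder and solver may depend on $n$, $k$ and $\gamma$, and we put no limit on their running time. The solver need not be a Bellman iteration. BMDPs and game-based abstractions are local methods.

Some restriction of this kind is necessary. An encoder that saw all of $M$ could solve it and store the range of $V^*$ on each block. Definition 1 also means that the abstract model depends only on the current abstraction, and not on the splits that led to it.

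**Definition 2.** *The* error *of a method and the* spread *of an abstraction are*
$$G(M,\alpha)=\max_i\big(V^+_\alpha(i)-V^-_\alpha(i)\big),\qquad \delta(M,\alpha)=\max_{a,\ \alpha(s)=\alpha(s')}|Q^*(s,a)-Q^*(s',a)| .$$
*Each of the following properties is required on all inputs that the method handles.*

- *The method is* sound *if $V^-_\alpha(\alpha(s))\le V^*(s)\le V^+_\alpha(\alpha(s))$ for all $s$.*
- *It is* $\lambda$-monotone*, where $\lambda\ge1$, if $G(M,\alpha')\le\lambda\,G(M,\alpha)$ for every direct refinement $\alpha'$ of $\alpha$. It is* monotone *if this holds with $\lambda=1$.*
- *It has* distortion $D$ *if $G(M,\alpha)\le D\,\delta(M,\alpha)/(1-\gamma)$.*

The spread is the standard measure of an approximate $Q^*$-abstraction (Abel *et al.*, 2016). It is zero on bisimulations and never increases under refinement. With one action, every sound method has $G\ge\delta$.

Our notion of monotonicity concerns only the largest gap, which makes the lower bounds stronger. The monotone methods that we construct have nested intervals at every state.

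## 3 Moment MDPs

The constructions of this section work for any number of actions.

### 3.1 Value Bounds from Sets of Rows

Suppose that for each block $i$ and action $a$ we have a compact set $F_\alpha(i,a)\subseteq\mathbb R\times\Delta_j$ containing the rows $z_\alpha(s,a)$, $s\in B_i$. For $f\in\mathbb R^j$ put $\hat f=(1,\gamma f)$ and
$$T^+_\alpha f(i)=\max_a\max_{z\in F_\alpha(i,a)}\langle z,\hat f\rangle,\qquad T^-_\alpha f(i)=\max_a\min_{z\in F_\alpha(i,a)}\langle z,\hat f\rangle .$$
These operators are order-preserving $\gamma$-contractions in the maximum norm. Let $V^\pm_\alpha$ be their fixed points.

When $\alpha=\pi\circ\alpha'$, let $\Pi$ be the linear map that keeps the reward coordinate and adds up the probabilities of blocks merged by $\pi$. Thus $\Pi z_{\alpha'}(s,a)=z_\alpha(s,a)$.

**Proposition 1.**

1. *The bounds $V^\pm_\alpha$ are sound.*
2. *If $\Pi F_{\alpha'}(i',a)\subseteq F_\alpha(\pi(i'),a)$ for all $i',a$, then every state's interval under $\alpha'$ is contained in its interval under $\alpha$.*
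3. *Suppose that $\kappa\ge1$ and that, for all $i$, $a$, $z\in F_\alpha(i,a)$ and $y\in\mathbb R^{j+1}$,*
$$|\langle z,y\rangle|\le\kappa\max_{s\in B_i}|\langle z_\alpha(s,a),y\rangle|.$$
*Then $G(M,\alpha)\le4\kappa\,\delta(M,\alpha)/(1-\gamma)$.*

*Proof.* (1) Since the sets contain the rows,
$$(T^-_\alpha f)\circ\alpha\le T(f\circ\alpha)\le(T^+_\alpha f)\circ\alpha. \tag{1}$$
Hence $T(V^+_\alpha\circ\alpha)\le V^+_\alpha\circ\alpha$, and iterating $T$ gives $V^*\le V^+_\alpha\circ\alpha$. The lower bound is symmetric.

(2) We have $\langle z',\widehat{f\circ\pi}\rangle=\langle\Pi z',\hat f\rangle$. Therefore $T^+_{\alpha'}(f\circ\pi)\le(T^+_\alpha f)\circ\pi$ and $T^-_{\alpha'}(f\circ\pi)\ge(T^-_\alpha f)\circ\pi$. Take $f=V^\pm_\alpha$ and iterate as before.

(3) Write $\delta=\delta(M,\alpha)$, and let $f(i)$ be the midpoint of the range of $V^*$ on $B_i$. Then $\|f\circ\alpha-V^*\|_\infty\le\delta/2$. Fix $i$, and let $c_a$ be the midpoint of the range of $Q^*(\cdot,a)$ on $B_i$.

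Put $y=(1,\gamma f-c_a\mathbf 1)$, so that $\langle z,y\rangle=\langle z,\hat f\rangle-c_a$ on $\mathbb R\times\Delta_j$. Each row of the block for action $a$ has $|\langle z_\alpha(s,a),y\rangle|\le\gamma\delta/2+\delta/2\le\delta$. Hence $|\langle z,\hat f\rangle-c_a|\le\kappa\delta$ on $F_\alpha(i,a)$.

Also $|\max_ac_a-f(i)|\le\delta$. It follows that $\|T^\pm_\alpha f-f\|_\infty\le2\kappa\delta$, so $\|V^\pm_\alpha-f\|_\infty\le2\kappa\delta/(1-\gamma)$. □

Taking $F_\alpha(i,a)$ to be the set of rows itself gives a monotone method with distortion $4$. For one action this is the game-based abstraction. Its drawback is its size.

### 3.2 Storing Moments

**Definition 3.** *For an even integer $q\ge2$, the* moment MDP of degree $q$ *uses the sets*
$$F_\alpha(i,a)=\Big\{z\in\mathbb R\times\Delta_j:\ \langle z,y\rangle^q\le\sum_{s\in B_i}\langle z_\alpha(s,a),y\rangle^q\ \text{ for all }y\in\mathbb R^{j+1}\Big\}.$$

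These sets are compact and convex, and they contain the rows. For $q=2$ each is an ellipsoid intersected with $\mathbb R\times\Delta_j$, so a backup is a second-order cone program.

**Theorem 1.** *On MDPs with at most $n$ states and precision $b$, and abstractions with at most $k$ blocks, the moment MDP of degree $q$ is a sound local method of size $O\big(|A|(k+1)^q(qb+\log n)\big)$. Moreover:*

1. *No refinement enlarges the interval of any state.*
2. *Its distortion is at most $4n^{1/q}$. In particular, it is exact on bisimulations.*
3. *If $G(M,\alpha)>0$, some direct refinement strictly shrinks the interval of some state.*

*Proof.* The sum in Definition 3 is a polynomial in $y$. It is determined by the sums, over the block, of the monomials of degree $q$ in the entries of a row. There are at most $(k+1)^q$ such monomials. The encoder stores the least common denominator $\chi\le2^b$ of the block's entries, and each of these sums multiplied by $\chi^q$. The latter are integers between $0$ and $n2^{qb}$. This gives the size, and Proposition 1(1) gives soundness.

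(1) Let $z'\in F_{\alpha'}(i',a)$. Applying its defining inequality to $\Pi^\top y$ gives
$$\langle\Pi z',y\rangle^q\le\sum_{\alpha'(s)=i'}\langle z_\alpha(s,a),y\rangle^q\le\sum_{\alpha(s)=\pi(i')}\langle z_\alpha(s,a),y\rangle^q ,$$
since $q$ is even. So Proposition 1(2) applies.

(2) Proposition 1(3) applies with $\kappa=n^{1/q}$.

(3) Consider first a singleton block $\{s\}$. Every $z\in F_\alpha(i,a)$ is orthogonal to all vectors orthogonal to $z_\alpha(s,a)$, so it is a multiple of that row. Both have total probability one, so they are equal. Thus (1) holds with equality at $s$.

If $G(M,\alpha)>0$, one of the two bounds differs from $V^*$. Suppose it is the upper one; the other case is symmetric. Then $V^+_\alpha\circ\alpha$ is not a fixed point of $T$. By (1), some state $s$ satisfies
$$T(V^+_\alpha\circ\alpha)(s)<V^+_\alpha(\alpha(s)),$$
and its block is not a singleton. Let $\alpha'$ split off $\{s\}$. By part 1,
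$$V^+_{\alpha'}(\alpha'(s))=T(V^+_{\alpha'}\circ\alpha')(s)\le T(V^+_\alpha\circ\alpha)(s)<V^+_\alpha(\alpha(s)).\qquad\square$$

### 3.3 Bounds Independent of the Number of States

We use John's theorem in the following form (John, 1948; Ball, 1997). Let $Z$ be a finite set spanning a space of dimension $d$. Let $\mathcal E(Z)$ be the origin-centered ellipsoid of least volume in that space that contains $Z$. Then $\mathcal E(Z)\subseteq\sqrt d\,\operatorname{conv}(\pm Z)$, and $\mathcal E(Z)=\mathcal E(Z_0)$ for some $Z_0\subseteq Z$ with at most $d(d+1)/2$ elements.

**Proposition 2.** *For all $n$ and $k$, there are sound local methods for $(n,k)$ of size $O(k^5)$ of each of the following kinds:*

1. *distortion $4\sqrt{k+1}$, and $\lambda$-monotone with $\lambda=4\sqrt{k+1}/(1-\gamma)$;*
2. *distortion $4(k+1)^{k/2}$, and monotone.*

*Proof.* Let $Z$ be the set of rows of a block. The encoder stores $Z_0$, which has $O(k^2)$ rows of $O(k)$ numbers, each of $O(k^2)$ bits.

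(1) Use $F=\mathcal E(Z)\cap(\mathbb R\times\Delta_j)$. Proposition 1(3) applies with $\kappa=\sqrt{k+1}$. The value of $\lambda$ follows from $\delta(M,\alpha')\le\delta(M,\alpha)\le G(M,\alpha)$.

(2) Use $F=\big((k+1)^{(k-j)/2}\mathcal E(Z)\big)\cap(\mathbb R\times\Delta_j)$, for which $\kappa\le(k+1)^{k/2}$. Let $Z'$ be the set of rows of a block in a direct refinement, and $Z$ that of the block containing it. Then $\Pi Z'\subseteq Z$, so $\Pi\mathcal E(Z')\subseteq\sqrt{k+1}\,\mathcal E(Z)$. The inflation factor drops by exactly $\sqrt{k+1}$ at this step, so Proposition 1(2) applies. □

The second method looks wasteful, since it loses a factor $\sqrt{k+1}$ for every split that might still be made. We now show that a loss that multiplies over splits cannot be avoided.

## 4 Arbitrary Local Methods

Fix positive integers $m$, $r$ and $t$, and put
$$N=4tm,\qquad d=tr+1,\qquad \omega=2\sqrt{r\ln N},\qquad \rho=\frac r\omega=\frac12\sqrt{\frac r{\ln N}} .$$
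There are vectors $u_1,\dots,u_N\in\{-1,1\}^r$ with
$$|\langle u_\nu,u_{\nu'}\rangle|\le\omega\qquad(\nu\ne\nu'). \tag{2}$$
Indeed, for independent uniform vectors, Hoeffding's inequality bounds the failure probability of each pair by $2/N^2$.

The lower bound alternates two moves. We can replace a block by another block with the same code, which leaves the error unchanged. We can also split a block, which does not increase the error of a monotone method. We seek a block with very small spread from which $t$ rounds of these moves reach a block with large spread.

One round gains a factor $\rho$ by counting: $m$ bits cannot record which of $N$ nearly orthogonal directions occur in a block. To repeat the argument, we place a copy of the previous construction along each of these directions. The placement depends on the reward vector of that copy, and an encoder that learned this vector could defeat the construction. A common random shear of all the copies conceals it.

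### 4.1 Hiding a Reward Vector

Put $H=2d^2$ and $\Lambda=3d^3$. For $0\le i\le t$, let $d_i=ir+1$. Divide the coordinates of $\mathbb Z^{d_i}$ into group $0$, which has one coordinate, and groups $1,\dots,i$, which have $r$ each. Let $g(h)$ be the group of coordinate $h$, and define
$$\mathcal B_i=\{x\in\mathbb Z^{d_i}:\ |x_h|\le\Lambda^{g(h)}\text{ for all }h\}.$$
Finally, let $n_0=2$ and $n_\ell=Nn_{\ell-1}+1$.

**Definition 4.** *Let $E_1,\dots,E_i$ map finite multisets of points of $\mathbb Z^{d_i}$ to $\{0,1\}^m$. A vector $w\in\mathbb Z^{d_i}$ is* hidden *from these maps if there are nonempty multisets $K_0,\dots,K_i$ and $K'_1,\dots,K'_i$ of points of $\mathcal B_i$ such that:*

- **(H1)** *for $1\le\ell\le i$, we have $E_\ell(K_\ell)=E_\ell(K'_\ell)$, both $K_\ell$ and $K'_\ell$ have at most $n_\ell$ elements, and $K_{\ell-1}$ is a proper sub-multiset of $K'_\ell$;*
- **(H2)** *$K_0=\{x,-x\}$ for some $x$ with $\langle w,x\rangle=r^i$;*
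- **(H3)** *$|\langle w,x\rangle|\le\omega^i$ for every $x\in K_i$.*

We define distributions $\mu_i$ on $\mathbb Z^{d_i}$, independent of the maps. Let $\mu_0$ be concentrated on $1$. For $i<t$, let $\mathcal C_i$ be the set of integer $r\times d_i$ matrices whose entries in column $h$ have absolute value at most $H\Lambda^{i-g(h)}$. Let $\mu_{i+1}$ be the law of
$$(-C^\top u_\nu,\ u_\nu),$$
where $C\in\mathcal C_i$ and $\nu\in\{1,\dots,N\}$ are uniform and independent.

Since $rH\le\Lambda$, every $w$ in the support of $\mu_i$ satisfies
$$|w_h|\le\Lambda^{i-g(h)}\qquad\text{for all }h. \tag{3}$$
For an integer $r\times d_i$ matrix $Y$, write $\iota_Y(x)=(x,Yx)$. If $i<t$ and $w$ satisfies (3), two facts hold for every $\nu$.

- **(F1)** If $C\in\mathcal C_i$ and $Y=C+u_\nu w^\top$, then $\iota_Y(\mathcal B_i)\subseteq\mathcal B_{i+1}$. Indeed, for $x\in\mathcal B_i$ each entry of $Yx$ has absolute value at most $d(H+1)\Lambda^i\le\Lambda^{i+1}$.
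- **(F2)** For uniform $C\in\mathcal C_i$, the laws of $C$ and $C+u_\nu w^\top$ are within total variation distance $1/(4t)$. Indeed, the entries of $C$ are independent, and the shift changes the law of each by at most $1/(2H)$. There are at most $rd$ entries, and $rd/(2H)=r/(4d)<1/(4t)$.

**Proposition 3.** *For every $0\le i\le t$ and all maps $E_1,\dots,E_i$, a vector drawn from $\mu_i$ is hidden with probability at least $1-i/(2t)$.*

*Proof.* We use induction on $i$. For $i=0$, take $K_0=\{1,-1\}$.

Let $i<t$, and let $E_1,\dots,E_{i+1}$ be maps on multisets of points of $\mathbb Z^{d_{i+1}}$. For each integer $r\times d_i$ matrix $Y$, let $W(Y)\subseteq\mathbb Z^{d_i}$ be the set of vectors hidden from the maps $K\mapsto E_\ell(\iota_Y K)$, $1\le\ell\le i$. By induction,
$$\mu_i(W(Y))\ge1-\frac i{2t}\qquad\text{for every }Y. \tag{4}$$

*Step 1: the shear conceals the vector.* Call $(C,\nu)$ *ready* if some $w$ in the support of $\mu_i$ belongs to $W(C+u_\nu w^\top)$. Fix $\nu$, and draw $C\in\mathcal C_i$ uniformly and $w\sim\mu_i$ independently. Then
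$$
\begin{aligned}
\Pr[(C,\nu)\text{ is ready}]&\ge\Pr[w\in W(C+u_\nu w^\top)]\\
&\ge\Pr[w\in W(C)]-\frac1{4t}\ \ge\ 1-\frac i{2t}-\frac1{4t}.
\end{aligned}\tag{5}
$$
The second inequality applies (F2) conditionally on $w$. The third applies (4) conditionally on $C$.

*Step 2: placing the copies.* Fix $C$, and write $v_\nu=(-C^\top u_\nu,u_\nu)$. Call $\nu$ ready if $(C,\nu)$ is. For each ready $\nu$, choose $w_\nu$ in the support of $\mu_i$ with $w_\nu\in W(Y_\nu)$, where $Y_\nu=C+u_\nu w_\nu^\top$. Choose multisets witnessing this, and apply $\iota_{Y_\nu}$ to them.

By (F1) the images lie in $\mathcal B_{i+1}$. They satisfy (H1) for $E_1,\dots,E_i$. For all $\nu'$ and $x$,
$$\langle v_{\nu'},\iota_{Y_\nu}(x)\rangle=\langle u_{\nu'},(Y_\nu-C)x\rangle=\langle u_{\nu'},u_\nu\rangle\,\langle w_\nu,x\rangle .$$
Taking $\nu'=\nu$ shows that the image of $K_0$ satisfies (H2) for $v_\nu$, with value $r^{i+1}$. Let $K^\nu$ be the image of $K_i$. It has at most $n_i$ elements, and (2) and (H3) give
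$$|\langle v_{\nu'},x\rangle|\le\omega^{i+1}\qquad(x\in K^\nu,\ \nu'\ne\nu). \tag{6}$$

*Step 3: counting codes.* Keep $C$ fixed. For a set $J$ of ready indices, let $U_J$ be the multiset sum of $\{0\}$ and all $K^\nu$ with $\nu\in J$. It has at most $n_{i+1}$ elements. Call a ready index $\nu$ *lost* if there are sets $J,J'$ of ready indices with
$$\nu\notin J,\qquad \nu\in J',\qquad E_{i+1}(U_J)=E_{i+1}(U_{J'}).$$

If $\nu$ is lost, then $v_\nu$ is hidden from $E_1,\dots,E_{i+1}$. To see this, extend the multisets of Step 2 by $K_{i+1}=U_J$ and $K'_{i+1}=U_{J'}$. Condition (H1) holds because $K^\nu$ is a proper sub-multiset of $U_{J'}$. Condition (H3) follows from (6), because $\nu\notin J$.

Let $J_0$ be the set of ready indices that are not lost. The map $J\mapsto E_{i+1}(U_J)$ is injective on subsets of $J_0$, since a collision would make an index of the symmetric difference lost. Therefore $|J_0|\le m$.

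So, for every $C$, the vector $v_\nu$ is hidden for all but at most $m$ of the ready indices. By (5), a vector drawn from $\mu_{i+1}$ is hidden with probability at least
$$1-\frac i{2t}-\frac1{4t}-\frac mN=1-\frac{i+1}{2t}.\qquad\square$$

### 4.2 The Lower Bound

Put $L=\lfloor t\log_2\Lambda\rfloor+1$.

**Theorem 2.** *Consider a sound, $\lambda$-monotone local method of size $m$ for $(n,k)$, where $n\ge4N^t+k$.*

1. *If $k\ge2d+t+1$, the method handles a pair $(M,\alpha)$ with*
$$G(M,\alpha)>0\qquad\text{and}\qquad G(M,\alpha)\ge\Big(\frac\rho\lambda\Big)^t\,\frac{\delta(M,\alpha)}{1-\gamma^2}.$$
*Consequently its distortion is at least $\frac12(\rho/\lambda)^t$.*
2. *If $\lambda=1$ and $k\ge2d(L+2)+t+1$, this holds for an abstraction $\alpha$ with three blocks on which the error of the BMDP is exactly $\delta(M,\alpha)/(1-\gamma^2)$.*

*Proof.* (1) Put $X=2^L$, so that $X>\Lambda^t$. We use one-action MDPs with two kinds of states, depending on a vector $w\in\mathbb Z^d$ with $|w_h|<X$ for all $h$.

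- There are $P=2d$ *targets* $(h,\pm)$, for $1\le h\le d$. Target $(h,\pm)$ has reward $(1\pm w_h/X)/2$. Every target moves to one designated source $s_0$.
- Each *source* is labeled by a point $x\in\mathcal B_t$. It has reward $0$ and moves to $(h,\pm)$ with probability $(1\pm x_h/X)/(2d)$.

The expected reward one step after a source labeled $x$ is $\frac12+\langle w,x\rangle/(2dX^2)$. With $\theta=\gamma/(2dX^2)$, its value is therefore
$$V^*(s)=\frac\gamma2+\theta\langle w,x\rangle+\gamma^2V^*(s_0). \tag{7}$$

In the abstractions below, the targets are the singleton blocks $1,\dots,P$. Block $P+1$, the *active* block, consists of sources and contains $s_0$. Any further blocks consist of sources.

For $1\le\ell\le t$, let $E_\ell(K)$ be the code of an active block with label multiset $K$, when there are $P+1+t-\ell$ blocks in total. If this is not an input that the encoder handles, let $E_\ell(K)$ be the zero string. The rows of sources do not involve $w$, so neither do these maps.

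By Proposition 3, some $w$ in the support of $\mu_t$ is hidden from $E_1,\dots,E_t$. By (3), $|w_h|<X$. Fix this $w$ and its multisets $K_\ell,K'_\ell$. Let $O_\ell=K'_\ell\setminus K_{\ell-1}$, which is nonempty.

For $0\le\ell\le t$, let $M_\ell$ have one source for each element of $K_\ell,O_{\ell+1},\dots,O_t$, with $s_0$ among those for $K_\ell$. Let $\alpha_\ell$ have active block $K_\ell$, followed by the blocks $O_t,\dots,O_{\ell+1}$. For $\ell\ge1$, let $\beta_\ell$ be the abstraction of $M_{\ell-1}$ obtained from $\alpha_{\ell-1}$ by merging $O_\ell$ into the active block. Its active block is $K'_\ell$.

The method handles all these inputs. There are at most $P+1+t\le k$ blocks. Since $N\ge4$ and $n_\ell\le3N^\ell$, there are at most $\sum_\ell n_\ell\le4N^t$ sources. The number $4dX^2$ is a common denominator, and $L\le3td+1$ gives
$$\log_2(4dX^2)\le4+d+6td\le8d(t+1)\le(2d+t+1)^2\le k^2 .$$

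The pairs $(M_\ell,\alpha_\ell)$ and $(M_{\ell-1},\beta_\ell)$ produce the same codes. For the active block this is (H1). Every other block has the same rows in both, since each target moves into the active block. Moreover, $\alpha_{\ell-1}$ is a direct refinement of $\beta_\ell$. Hence
$$G(M_\ell,\alpha_\ell)=G(M_{\ell-1},\beta_\ell)\ge\lambda^{-1}G(M_{\ell-1},\alpha_{\ell-1}). \tag{8}$$

In $(M_0,\alpha_0)$ the active block has two states, labeled $x$ and $-x$, with $\langle w,x\rangle=r^t$. Either can serve as $s_0$ without changing any code. By (7), the two choices give
$$V^*(s_0)=\frac{\gamma/2\pm\theta r^t}{1-\gamma^2}.$$
Soundness forces the active block's interval to contain both numbers. Together with (8), this gives
$$G(M_t,\alpha_t)\ge\lambda^{-t}\,\frac{2\theta r^t}{1-\gamma^2}>0. \tag{9}$$
On the other hand, the only block of $\alpha_t$ that can have several states is $K_t$. By (7) and (H3), $\delta(M_t,\alpha_t)\le2\theta\omega^t$. Since $\rho=r/\omega$, the claim follows.

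(2) We make all rewards $0$ or $1$. The reward of $(h,\pm)$ lies in $(0,1)$ and is a multiple of $2^{-(L+1)}$. Replace that target by $L+2$ targets $(h,\pm,e)$.

- For $1\le e\le L+1$, target $(h,\pm,e)$ receives a fraction $2^{-e}$ of the incoming probability. Its reward is the $e$-th binary digit of the old reward.
- Target $(h,\pm,L+2)$ receives the remaining fraction $2^{-(L+1)}$ and has reward $0$.

Expected rewards are unchanged, so (7) holds. The rows of sources still do not involve $w$, and $4dX^2$ is still a common denominator. The argument above, with $P=2d(L+2)$, therefore gives (9).

Let $\alpha$ be the abstraction of $M_t$ whose three blocks are the sources, the targets with reward $1$, and the targets with reward $0$. We can reach $\alpha_t$ from $\alpha$ by direct refinements, so $G(M_t,\alpha)\ge G(M_t,\alpha_t)$. Targets with equal rewards have equal values, so $\delta(M_t,\alpha)=\delta(M_t,\alpha_t)$. This proves the inequality.

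Finally, let $[p_-,p_+]$ be the smallest interval containing each source's probability of moving to a target with reward $1$. Then $\delta(M_t,\alpha)=\gamma(p_+-p_-)$. The BMDP bounds for the source block are $\gamma p_\pm/(1-\gamma^2)$, and the gaps of the other two blocks are smaller by a factor $\gamma$. Its error is thus $\delta(M_t,\alpha)/(1-\gamma^2)$. □

Theorem 2 concerns ratios. For a fixed discount, the absolute error in (9) is exponentially small in $t$. However, the theorem holds for every discount. If $\lambda=1$ and $\gamma$ is close enough to $1$ that the right side of (9) equals $1$, then the method's error is at least $1$, while the BMDP error in part 2 is at most $\rho^{-t}$.

### 4.3 Methods of Polynomial Size

**Corollary 1.** *Fix integers $\tau\ge6$ and $\tau'\ge1$. Consider sound local methods of size $k^\tau$ for $(n,k)$, with $n\ge2^k$. As $k\to\infty$, the following hold, with constants depending only on $\tau$ and $\tau'$.*

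1. *The least distortion of a monotone method is between $2^{\Omega(k/\log k)}$ and $2^{O(k\log k)}$.*
2. *Every monotone method has, on some three-block abstraction, a positive error that is at least $2^{\Omega(\sqrt k/\log k)}$ times the BMDP error.*
3. *Every $\lambda$-monotone method with distortion at most $k^{\tau'}$ has $\lambda=\Omega(\sqrt k/\log k)$. Distortion $O(\sqrt k)$ and $\lambda=O(\sqrt k/(1-\gamma))$ are achievable together.*

*Proof.* The upper bounds are Proposition 2. For the lower bounds, we apply Theorem 2 with $m=k^\tau$ and $t\le k/4$, so that $N\le k^{\tau+1}$.

(1) Take $r=\lceil16(\tau+1)\ln k\rceil$, which gives $\rho\ge2$, and $t=\lfloor k/(4r)\rfloor$. For large $k$ we have $2d+t+1\le k$. Also $N^t\le e^{tr/16}\le e^{k/64}$, so $4N^t+k\le2^k$. The distortion is at least $2^{t-1}$.

(2) Keep this $r$, and take $t=\lfloor c\sqrt k/\log k\rfloor$. Both $d$ and $L$ are $O(t\log k)$. For a sufficiently small constant $c>0$, Theorem 2(2) applies and gives a factor at least $2^t$.

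(3) Take $t=\lceil\log_2(2k^{\tau'})\rceil$ and $r=\lfloor k/(4t)\rfloor$. Then $N^t=2^{O(\log^2k)}$ and $\rho=\Omega(\sqrt k/\log k)$. Theorem 2(1) gives $(\rho/\lambda)^t\le2k^{\tau'}\le2^t$, so $\lambda\ge\rho/2$. □

Part 2 shows that the obstruction remains if we ask only that a monotone method be comparable to the BMDP on three-block abstractions.

For smaller state spaces, the moment MDP is optimal up to a constant factor in the exponent.

**Corollary 2.** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, let $\tau\ge5$ be an integer, and let $k^{\tau+2}\le n\le2^{\sqrt k}$. The least distortion $D^*$ of a sound monotone local method of size $k^\tau$ for $(n,k)$ satisfies*
$$n^{1/(10(\tau+2))}\le D^*\le4\,n^{1/(\tau-4)}.$$
*A moment MDP achieves the upper bound.*

*Proof.* Let $q$ be the even member of $\{\tau-4,\tau-3\}$. Then $2\le q\le\sqrt k$, so $(k+1)^q\le2k^q$ for large $k$. By Theorem 1, the moment MDP of degree $q$ has size $O(k^{q+5/2})$, which is at most $k^\tau$ for large $k$. Its distortion is at most $4n^{1/q}$.

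For the lower bound, take
$$t=\Big\lfloor\frac{\ln n}{(\tau+2)\ln k}\Big\rfloor,\qquad r=\Big\lfloor\frac k{4t}\Big\rfloor .$$
Then $1\le t\le\sqrt k$ and $N\le k^{\tau+1}$, so $N^t\le n/k$. The hypotheses of Theorem 2(1) hold for large $k$. Furthermore,
$$\rho^2\ge\frac k{32\,t\ln N}\ge\frac k{32\ln n}\ge\frac{\sqrt k}{32},$$
so $\rho\ge2k^{1/5}$ for large $k$. Therefore
$$D^*\ge\tfrac12\rho^t\ge k^{t/5}\ge n^{1/(10(\tau+2))}.\qquad\square$$

### 4.4 Keeping the Refinement History

Outside Definition 1, there is a simple remedy. Consider one particular sequence of refinements. Start with the ellipsoidal sets of Proposition 2(1). At each split, intersect the new set for $(i',a)$ with $\Pi^{-1}F_\alpha(\pi(i'),a)$, where $F_\alpha$ is the set used at the previous step.

The resulting sets still contain the rows. By Proposition 1, the intervals are nested along the sequence, and the distortion is at most $4\sqrt{k+1}$. Each block keeps at most $k$ ellipsoids per action, together with the record of splits, so the size remains polynomial. Corollary 1 shows that no local method of polynomial size can recover these guarantees from the current partition alone.

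## 5 Related Work

Abstraction pathologies were identified in extensive games by Waugh *et al.* (2009), and in MDPs by Tagorti *et al.* (2013). These works give counterexamples for particular methods. Theorem 2 applies to every sound local method, whatever its representation. The monotonicity of game-based abstraction is due to Kattenbelt *et al.* (2010), and Proposition 1 uses the standard comparison arguments for such models and for BMDPs (Givan *et al.*, 2000).

Recent work in control considers richer abstract models. Gracia & Lahijanian (2025) tighten interval abstractions by also constraining transitions to unions of blocks. Section 4.4 uses the same idea of keeping coarse constraints. Gracia & Lahijanian (2026) give a sufficient condition for convergence as a continuous state space is refined, and show that an interval construction can fail to converge. Delimpaltadakis & Gleizer (2025) bound from below the number of cells needed to abstract a dynamical system. Our results concern a different resource, the description of one block, and the effect of individual splits.

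The closest techniques come from sketching. Counting arguments with nearly orthogonal vectors give lower bounds for extent and subspace sketches (Agarwal & Sharathkumar, 2015; Li *et al.*, 2021; Woodruff & Yasuda, 2022). Step 3 of Proposition 3 is such an argument, and the case $t=1$ is essentially the known $\ell_\infty$ sketching bound. By John's theorem, a lower bound that ignores monotonicity cannot exceed order $\sqrt k$ at size $O(k^5)$. The new ingredient is the recursion, in which a random shear allows the losses of successive splits to multiply.

That an even power of a norm can be stored exactly in $k^{O(q)}$ numbers is also known (Li *et al.*, 2021). For $q=2$, the bounds behind Definition 3 are a form of the inequality of Samuelson (1968). Our contribution there is to use these sums as a monotone MDP abstraction and to prove the matching lower bound. Finally, Makarychev *et al.* (2024) study streaming ellipsoidal approximations that only grow over time. Their algorithms use the history of the stream, whereas a local method must be monotone for all refinements at once.

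## 6 Conclusions

When the state space can be exponentially larger than the abstraction, a sound local method cannot have polynomial size, polynomial distortion and monotone refinement together. Any two are possible: ellipsoids give the first two, game-based abstraction gives the last two, and moment MDPs give the first and third. All three become possible along a refinement sequence if the constraints of earlier abstractions are kept.

The results are worst-case statements. They do not cover methods that return estimates without sound bounds, such as average MDPs. The lower bound also concerns methods for which *every* split is safe, and says nothing against a method that only needs to find one good split.

Two questions remain open. The first is the constant in the exponent of Corollary 2. The second is whether an encoder that sees the transitions of all blocks, but neither their rewards nor the refinement history, can escape the exponential bound.
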